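# Berry-Esseen bounds of the wavelet regression estimator when the spectral density of the errors may vanish

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the regression model $Y_i=g(t_i)+\varepsilon_i$, where $\varepsilon_i=\sum_k a_ke_{i-k}$ and the innovations are non-degenerate and polynomially $\rho$-mixing, with a moment of order $r\in(2,3]$. The Berry-Esseen bound of Ding and Li for the wavelet estimator assumes that the spectral density of the errors is bounded below. This paper studies how far that assumption can be removed. We work at an interior point, with an equispaced dyadic design and a continuous, compactly supported orthonormal scaling function whose mask vanishes on the unit circle only at $-1$.

If the filter $(a_k)$ is a difference of order $d$ of a summable filter with nonzero sum, the best exponent of the effective sample size $n/2^m$ is
$$r/2-1-r(d\wedge s_2-d\wedge s_r),$$
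where $s_p$ is the $L^p$ smoothness exponent of the scaling function. This exponent is approached as the mixing exponent grows, and it cannot be improved for independent innovations. It equals $0.1225\ldots<1/6$ for the four-tap Daubechies wavelet, first differences and $r=3$, and it can be arbitrarily small for $C^k$ wavelets. Nevertheless, the estimator is asymptotically normal for every nonzero square-summable filter. The rate is polynomial for summable filters and can otherwise be arbitrarily slow.

**MSC:** 60F05; 62G08; 42C40

**Keywords:** wavelet estimator; Berry-Esseen bound; linear process; $\rho$-mixing; lower bound

## 1 Introduction

A Berry-Esseen bound measures the uniform distance between the distribution of a standardized statistic and the normal distribution. For regression with linear process errors, Liang and Li [1] obtained such a bound for weighted estimators, and Li *et al.* [2] treated the wavelet estimator with $\varphi$-mixing innovations. Ding and Li [3] treated $\rho$-mixing innovations and reached a rate close to $n^{-1/6}$.

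The model is
$$Y_i=g(t_i)+\varepsilon_i,\qquad \varepsilon_i=\sum_{k\in\mathbb Z}a_ke_{i-k}\qquad(1\le i\le n). \tag{1.1}$$
The wavelet estimator of Antoniadis *et al.* [4] is
$$g_n(t)=\sum_{i=1}^n w_iY_i,\qquad w_i=\int_{I_i}2^m\sum_{k\in\mathbb Z}\phi(2^mt-k)\phi(2^ms-k)\,ds, \tag{1.2}$$
where $\phi$ is a scaling function and the intervals $I_i\ni t_i$ partition $[0,1]$.

**Definition 1.1** Let $\rho(k)$ be the supremum, over $i$, of the maximal correlation between $\sigma(e_l:l\le i)$ and $\sigma(e_l:l\ge i+k)$. The sequence $\{e_l\}$ is $\rho$-mixing if $\rho(k)\to0$.

For unweighted sums of $\rho$-mixing variables, see Tikhomirov [5] and Lu *et al.* [6]. Under other dependence conditions, the rate $n^{-1/2}$ was obtained by Rio [7] and Jirak [8], and optimal Wasserstein rates were recently obtained by Hafouta and Leppänen [9]. In these results the variance is comparable to the sum of the squared weights. In [3] this is guaranteed by condition (A2) of that paper, which bounds the spectral density of $\{\varepsilon_i\}$ away from zero. The condition excludes over-differenced and antipersistent errors, even $\varepsilon_i=e_i-e_{i-1}$.

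Some central limit theorems do without it. Ibragimov's theorem [10, Theorem 18.6.5] covers partial sums of any linear process with i.i.d. innovations, provided that their variance tends to infinity. Peligrad and Utev [11] and Abadir *et al.* [12] give criteria for general weights, and Robinson [13] treats kernel regression with antipersistent errors. Some proviso is needed in such results. With the Haar function and $\varepsilon_i=e_i-e_{i-1}$, the random part of (1.2) is a multiple of the difference of two innovations.

We show that, on equispaced dyadic designs, the Daubechies wavelets other than Haar's need no proviso at all. The lower spectral bound can therefore be deleted as far as asymptotic normality is concerned. It cannot be deleted from the rate in [3]. Once the filter cancels the smooth part of the kernel, the rate is governed by the fine structure of $\phi$, and we compute the resulting exponent. We have not found these statements in the literature, even for independent innovations.

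## 2 Assumptions and main results

For a function $F(z)=\sum F_lz^l$ on the unit circle, $\|F\|_p$ denotes the $\ell^p$ norm of its coefficients. Integral norms are written $\|\cdot\|_{L^p}$, and $\mu$ is normalized Lebesgue measure on the circle. We use the following assumptions.

- **(B1)** The $e_l$ are centered and identically distributed, $\mathbb E|e_0|^r<\infty$ for a fixed $r\in(2,3]$, and $\rho(k)=O(k^{-\lambda})$ for some $\lambda>2$. For some $c_0>0$, $\operatorname{Var}(\sum x_le_l)\ge c_0\sum x_l^2$ for all finitely supported real sequences $x$.
- **(B2)** $\phi$ is a real, continuous orthonormal scaling function supported in $[0,D]$, with $\int\phi=1$ and $\phi(y)=2\sum_{k=0}^Dh_k\phi(2y-k)$. Its mask is
$$H(z)=\sum h_kz^k=\Big(\frac{1+z}2\Big)^ML(z),$$
where the polynomial $L$ has no zero on the unit circle.
- **(B3)** $t_i=(i-\frac12)/n$ and $I_i=[(i-1)/n,i/n]$. The point $t\in(0,1)$ is fixed, and $n=2^{m+j}\to\infty$ with integers $m=m(n)\to\infty$ and $j=j(n)\to\infty$. We write $N=2^j=n/2^m$.

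**Remark 2.1** Put $A(z)=\sum a_kz^{-k}$, with $a_k$ real. For weakly stationary innovations and a summable filter, the lower bound in (A2) of [3] says that both $|A|$ and the spectral density of $\{e_l\}$ are bounded below. Condition (B1) retains only the second requirement. Condition (B2) holds for all Daubechies wavelets and symlets with $M\ge2$; see [14].

Define
$$R_k(z)=\prod_{\nu=0}^{k-1}L(z^{2^\nu}),\qquad \varrho_p=\lim_{k\to\infty}\|R_k\|_p^{1/k},\qquad s_p=M-1+\frac1p-\log_2\varrho_p. \tag{2.1}$$
The number $s_p$ is the critical $L^p$ smoothness exponent of $\phi$ (Villemoes [15], Jia [16]), but only formula (2.1) is used here. We shall see that $0\le s_r\le s_2$ and that
$$\gamma_\phi:=r\log_2(\varrho_2/\varrho_r)=\frac r2-1-r(s_2-s_r)>0.$$
Finally, let $\sigma_n^2=\operatorname{Var}g_n(t)$ and
$$\Delta_n=\sup_x\big|\mathbb P\big(g_n(t)-\mathbb Eg_n(t)\le x\sigma_n\big)-\Phi(x)\big|.$$
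Constants and $o(1)$ terms may depend on $\phi$, $t$, the filter and the law of the innovations.

**Theorem 2.1** *Suppose that (B1)-(B3) hold and that $A(z)=(1-z^{-1})^dA_0(z)$, where $d\ge0$ is real, $\|A_0\|_1<\infty$ and $A_0(1)\ne0$. Put*
$$\gamma(d)=\frac r2-1-r\,(d\wedge s_2-d\wedge s_r).$$

*(i) For every $\tau\in(0,1)$, if $\lambda\ge\lambda_0(\tau,r):=(1+6/\tau)r/(r-2)$, then $\Delta_n=O(N^{-\gamma(d)+\tau})$.*

*(ii) There is a symmetric law with a finite $r$th moment, depending only on $r$, such that i.i.d. innovations with this law give $\Delta_n=N^{-\gamma(d)+o(1)}$.*

The theorem covers every nonzero finite moving average and every ARMA filter, invertible or not. The exponent has the classical value $r/2-1$ for $d\le s_r$. It decreases linearly on $[s_r,s_2]$ and equals $\gamma_\phi$ for $d\ge s_2$.

**Corollary 2.1** *Suppose that (B3) holds, $\phi$ is the four-tap Daubechies scaling function and $\varepsilon_i=e_i-e_{i-1}$. For $r=3$, the exponent in Theorem 2.1 is*
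$$\gamma(1)=\tfrac12\log_2\tfrac{32}{27}=0.1225\ldots<\tfrac16 .$$

This $\phi$ is not Lipschitz, whereas [3] assumes a Lipschitz scaling function. The next result shows that neither smoothness of $\phi$ nor boundedness of the innovations guarantees any particular exponent.

**Theorem 2.2** *For every integer $k\ge1$ and every $\delta>0$, there are a function $\phi\in C^k$ satisfying (B2) and an integer $d$ with the following property. If (B3) holds, $A(z)=(1-z^{-1})^d$ and the $e_l$ are independent symmetric signs, then $\Delta_n\ge N^{-\delta}\ge n^{-\delta}$ for all large $n$.*

This example satisfies the conditions of [3] on the innovations, the filter coefficients, the scaling function and the design. Its spectral density vanishes at a single frequency.

**Theorem 2.3** *Suppose that (B1)-(B3) hold and $0<\sum a_k^2<\infty$.*

*(i) Then $\Delta_n\to0$.*

*(ii) If also $\sum|a_k|<\infty$, then $\Delta_n\le N^{-\gamma_*/8+o(1)}$, where*
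$$\gamma_*=\frac{(r-2)\gamma_\phi}{r-2+2rs_r}>0$$
*does not depend on the filter. If moreover $\tau\in(0,1)$ and $\lambda\ge\lambda_0(\tau,r)$, then $\Delta_n=O(N^{-\gamma_*+\tau})$.*

**Theorem 2.4** *Suppose that (B2) and (B3) hold and the $e_l$ are independent symmetric signs. Let $\delta_n\to0$ and $\eta>0$. There is a real filter with $0<|A|\le1$, and with $A=1$ outside a set of measure less than $\eta$, such that $\Delta_n\ge\delta_n$ for infinitely many $n$.*

**Remark 2.2** As $\lambda\to\infty$, the worst exponent over all summable filters lies between $\gamma_*$ and $\gamma_\phi$. We do not determine it. We do not optimize the dependence on $\lambda$, and we do not treat non-dyadic $n$.

**Remark 2.3** Equal spacing cannot be replaced by the condition $\max_i\big||I_i|-1/n\big|=o(1/n)$ of [3]. Take $\phi$ Lipschitz and $\varepsilon_i=e_i-e_{i-1}$ with independent signs. The coefficients $w_l-w_{l+1}$ of the innovations then have $\ell^2$ norm $O(N^{-3/2})$. Move the design point nearest to $t$ by $N^{-1/4}/n$, keeping the cell boundaries at the midpoints. Four coefficients become of order $N^{-5/4}$. They dominate the sum, so asymptotic normality fails.

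## 3 Some lemmas

Put $W(z)=\sum w_iz^i$ and $B(z)=A(z)W(z)=\sum b_lz^l$. Then
$$g_n(t)-\mathbb Eg_n(t)=\sum_l b_le_l .$$
For a nonzero $b\in\ell^2$, let $\Delta(b)$ be the Kolmogorov distance between the standardized sum $\sum b_le_l$ and the standard normal law, and put
$$\Lambda(b)=\|b\|_r^r/\|b\|_2^r\le1.$$
Write $\Lambda_n$ for the value of $\Lambda$ at the coefficients of $B$. Lemmas 3.1-3.4 estimate $\Lambda_n$. They assume (B2) and (B3), and in them $p\in[2,3]$. Lemmas 3.5 and 3.6 compare $\Delta(b)$ with $\Lambda(b)$.

We often sort coefficients by residue classes. If $F(z)=\sum_{0\le\nu<2^k}z^\nu F_\nu(z^{2^k})$, then
$$\|F(z)X(z^{2^k})\|_p^p=\sum_{0\le\nu<2^k}\|F_\nu X\|_p^p. \tag{3.1}$$
Write $H_k(z)=\prod_{\nu<k}H(z^{2^\nu})$. Orthonormality gives $|H(z)|^2+|H(-z)|^2=1$ on the circle, so $|H_k|\le1$. Also $H(1)=L(1)=1$ and $M\ge1$.

**Lemma 3.1** *For large $n$, up to a factor $z^l$ with $l\in\mathbb Z$,*
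$$W(z)=V(z)H_j(z)Q(z^N). \tag{3.2}$$
*Here $V$ is a fixed polynomial with $V(1)=1$, and $Q=Q_n$ lies in a compact set of polynomials of degree at most $D$ with $Q(1)=1$. With $P=(1-z)^MQ$, we have, uniformly in $k\ge0$ and $n$,*
$$(1-z)^MH_k(z)Q(z^{2^k})=2^{-kM}R_k(z)P(z^{2^k}),\qquad \|R_k(z)P(z^{2^k})\|_p\asymp\|R_k\|_p. \tag{3.3}$$
*The limit in (2.1) exists and is positive, so that*
$$2^{-kM}\|R_k\|_p=2^{-k(s_p+1-1/p)+o(k)}. \tag{3.4}$$
*Moreover, $s_r\le s_2$ and $\|W\|_p\le CN^{-1+1/p}$.*

*Proof of Lemma 3.1* For large $m$, the kernel in (1.2) is supported inside $(0,1)$. With $x=2^mt$,
$$w_i=\sum_k\phi(x-k)\int_{(i-1)/N}^{i/N}\phi(y-k)\,dy .$$
Only $O(N)$ weights are nonzero, and each is $O(1/N)$. This bounds $\|W\|_p$.

Iterating the refinement equation gives $\phi(y)=N\sum_l(H_j)_l\,\phi(Ny-l)$. Substitution yields (3.2), with $V(z)=\sum_iz^i\int_{i-1}^i\phi$ and with $Q$ a shift of $\sum_k\phi(x-k)z^k$. The coefficients of $Q$ are bounded, and $Q(1)=\sum_k\phi(x-k)=1$.

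The identity in (3.3) follows from $(1-z)\prod_{\nu<k}(1+z^{2^\nu})=1-z^{2^k}$. Since $\deg R_k<D2^k$, the components of $R_k$ in (3.1) have degree less than $D$. On that finite-dimensional space, multiplication by $P$ is bounded above and below, uniformly in $P$ by compactness. This proves (3.3).

Next, $R_{k+l}(z)=R_k(z)R_l(z^{2^k})$, so (3.1) gives $\|R_{k+l}\|_p\le D\|R_k\|_p\|R_l\|_p$. Hence the limit exists. It is positive because $R_k(1)=1$ and $\deg R_k<D2^k$. Finally, $\|R_k\|_2\le(D2^k)^{1/2-1/r}\|R_k\|_r$ gives $s_r\le s_2$. □

From now on we omit the factor $z^l$ in (3.2) when estimating norms. Call a sequence of functions $F_n$ on the circle *spread* if, for every $K>1$,
$$\sup_{y>0}\mu\{y\le|F_n|\le Ky\}\to0 .$$
For a nonzero $F\in L^2$, splitting the integral at $y/K$ and $Ky$, with $y=\|F\|_{L^2}$, gives
$$\frac{\|F\|_\infty}{\|F\|_2}\le\frac{\|F\|_{L^1}}{\|F\|_{L^2}}\le\frac2K+K\mu\{y/K\le|F|\le Ky\}. \tag{3.5}$$
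Thus both ratios tend to zero along a spread sequence.

**Lemma 3.2** *The sequence $R_k$ is spread, and $\gamma_\phi>0$. For every nonzero $A\in L^2$, the sequence $B=B_n$ is spread and $\Lambda_n\to0$.*

*Proof of Lemma 3.2* Let $\ell(\omega)=\log|L(e^{\mathrm i\omega})|$. This is a smooth periodic function; denote its mean by $c$. Put
$$T\omega=2\omega,\qquad \mathcal Pf(\omega)=\tfrac12\big(f(\omega/2)+f(\omega/2+\pi)\big).$$
Since $\sup|\mathcal P^\nu(\ell-c)|\le C2^{-\nu}$, the function $u=\sum_{\nu\ge1}\mathcal P^\nu(\ell-c)$ is continuous. The function $f=\ell-c+u-u\circ T$ satisfies $\mathcal Pf=0$, so the functions $f\circ T^\nu$ are orthogonal. Consequently $\log|R_k|=\sum_{\nu<k}\ell\circ T^\nu$ has asymptotic variance $k\|f\|_{L^2}^2$. If $f\ne0$, Lemma A.1 shows that $R_k$ is spread.

Suppose that $f=0$. Evaluation at $\omega=0$ gives $c=0$, so $\ell=u\circ T-u$. The infinite product for $\hat\phi$ telescopes:
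$$|\hat\phi(\omega)|=\Big|\frac{\sin(\omega/2)}{\omega/2}\Big|^Me^{u(\omega)-u(0)}.$$
Orthonormality, $\sum_k|\hat\phi(\omega+2\pi k)|^2=1$, now gives $e^{2u-2u(0)}\Gamma=1$, where
$$\Gamma(\omega)=\sum_{k\in\mathbb Z}\Big(\frac{\sin(\omega/2)}{\omega/2+\pi k}\Big)^{2M}. \tag{3.6}$$
The Fourier coefficients of $\Gamma$ are the autocorrelations of the B-spline of order $M$. Hence $\Gamma$ is a positive trigonometric polynomial of degree exactly $M-1$. We obtain
$$|L(e^{\mathrm i\omega})|^2\,\Gamma(2\omega)=\Gamma(\omega).$$
Comparing degrees gives $M=1$ and $|L|\equiv1$. Then $\phi$ is a translate of the Haar function, which contradicts continuity. Thus $R_k$ is spread.

Because $\ell$ is Lipschitz, $|R_k|$ varies by at most a constant factor on each dyadic arc of measure $2^{-k}$. The map $z\mapsto z^{2^k}$ sends each such arc uniformly onto the circle. Therefore
$$\|R_{k+l}\|_{L^q}\asymp\|R_k\|_{L^q}\|R_l\|_{L^q}\qquad(q=1,2).$$
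The ratios $\theta_k=\|R_k\|_{L^1}/\|R_k\|_{L^2}$ thus satisfy $\theta_{k+l}\le C\theta_k\theta_l$. They tend to zero by (3.5), so they decay exponentially. Since $\|R_k\|_r\le\theta_k^{1-2/r}\|R_k\|_2$, we get $\varrho_r<\varrho_2$, that is, $\gamma_\phi>0$.

Finally, (3.2) and (3.3) give
$$|B|=N^{-M}|G|\,|P(z^N)|\,|R_j|,\qquad G=AV(1-z)^{-M}.$$
The function $G$ is fixed and finite almost everywhere. The polynomial $P$ ranges over a compact set of nonzero polynomials, and $z\mapsto z^N$ preserves $\mu$. Given $\epsilon>0$, there is therefore $K_1$ such that, outside a set of measure $\epsilon$, either $G=0$ or $K_1^{-1}\le|G\,P(z^N)|\le K_1$. Hence $B$ is spread. By (3.5), $\Lambda_n\le(\|B\|_\infty/\|B\|_2)^{r-2}\to0$. □

The next lemma says that no summable filter can remove the rough part of the kernel.

**Lemma 3.3** *If $0<\|A\|_1<\infty$, then $\|B\|_p\ge N^{-1+1/p-s_p+o(1)}$. In particular, $s_p\ge0$.*

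*Proof of Lemma 3.3* The function $AV$ is continuous and not identically zero. Fix $k$ such that it has no zero on some closed arc of measure $2^{-k}$. The same is then true of $F=AVR_k$. For $j\ge k$,
$$(1-z)^MB=N^{-M}F(z)X(z^{2^k}),\qquad X(z)=R_{j-k}(z)P(z^{2^{j-k}}).$$
Every point of the circle has a $2^k$th root in the chosen arc. Hence the components $F_\nu$ in (3.1) have no common zero. By Wiener's lemma, the functions $G_\nu=\overline{F_\nu}/\sum_{\nu'}|F_{\nu'}|^2$ have summable coefficients. From $X=\sum_\nu G_\nu F_\nu X$ and (3.1),
$$\|X\|_p\le C\|F(z)X(z^{2^k})\|_p\le C2^MN^M\|B\|_p .$$
Now apply (3.3) and (3.4). Taking $A=1$ and using $\|W\|_p\le CN^{-1+1/p}$ gives $s_p\ge0$. □

Fix a smooth even function $0\le\chi\le1$, equal to $1$ on $[-\pi/4,\pi/4]$ and to $0$ outside $[-\pi/2,\pi/2]$. For $z=e^{\mathrm i\omega}$ with $|\omega|\le\pi$, put
$$\chi_{-1}=1,\qquad \chi_k=\chi(2^k\omega),\qquad \psi_k=\chi_{k-1}-\chi_k\qquad(k\ge0).$$
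On the support of $\psi_k$ we have $\pi/4\le2^k|\omega|\le\pi$.

**Lemma 3.4** *(i) For fixed $d\ge0$, uniformly in $0\le k\le j$,*
$$\|\psi_k(1-z^{-1})^dW\|_p\le N^{-1+1/p+o(1)}\,2^{-kd-(j-k)s_p}.$$
*(ii) For the filters of Theorem 2.1, $\|B\|_p=N^{-1+1/p-d\wedge s_p+o(1)}$.*

*Proof of Lemma 3.4* Suppose that $G$ is supported in $|\omega|\le\pi2^{-k}$ and that its derivatives of orders $\nu=0,1,2$ are bounded by $K2^{k\nu}$. Integration by parts gives
$$|G_l|\le CK2^{-k}(1+2^{-k}|l|)^{-2}. \tag{3.7}$$
Each component of $G$ in (3.1) then has $\ell^1$ norm at most $CK2^{-k}$. Consequently
$$\|G(z)X(z^{2^k})\|_p\le CK2^{-k(1-1/p)}\|X\|_p. \tag{3.8}$$

(i) By (3.2) and (3.3), $\psi_k(1-z^{-1})^dW=G(z)X(z^{2^k})$, where
$$G=\frac{\psi_k(1-z^{-1})^dVH_k}{(1-z^{2^k})^M},\qquad X(z)=2^{-(j-k)M}R_{j-k}(z)P(z^{2^{j-k}}).$$
The denominator is bounded away from zero on the support of $\psi_k$. By Bernstein's inequality, the $\nu$th derivative of $H_k$ in $\omega$ is at most $(D2^k)^\nu$. Thus (3.8) applies with $K=C2^{-kd}$. Together with (3.3) and (3.4), it proves (i).

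(ii) By (3.7), $\|\psi_k(1-z^{-1})^d\|_1\le C2^{-kd}$ for every $k$, and $\|\chi_j\|_1\le C$. Summing over $k>j$ when $d>0$, we get, for every $d\ge0$,
$$\|\chi_j(1-z^{-1})^dW\|_p\le CN^{-d}\|W\|_p\le CN^{-1+1/p-d}.$$
Add the bounds of (i), using $1=\chi_j+\sum_{k\le j}\psi_k$, and multiply by $\|A_0\|_1$. This gives the upper bound.

In view of Lemma 3.3, it remains to prove $\|B\|_p\ge cN^{-1+1/p-d}$. Let $\psi\ge0$ be a nonzero smooth function supported in $[\delta,2\delta]$. On the support of $\psi(N\omega)$, Bernstein's inequality gives $W=1+O(\delta)$, and
$$A=A_0(1)(\mathrm i\omega)^d(1+o(1)).$$
For a small fixed $\delta$, it follows that $|\int B\,\psi(N\omega)\,d\mu|\ge cN^{-1-d}$. By Parseval's identity, Hölder's inequality and (3.7), the same integral is at most $CN^{-1/p}\|B\|_p$. □

The coefficients $b_l$ may be of very different sizes, so we need a bound that is valid for arbitrary weights. Part (i) below follows Tikhomirov [5]. Part (ii) adapts Stein's method for local dependence [17], with a recursion in the style of Bolthausen [18].

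**Lemma 3.5** *Suppose that (B1) holds. Uniformly over nonzero $b\in\ell^2$:*

*(i) $\Delta(b)\le C\Lambda(b)^{1/8}$;*

*(ii) if $\tau\in(0,1)$ and $\lambda\ge\lambda_0(\tau,r)$, then $\Delta(b)\le C\Lambda(b)^{1-\tau}$.*

*Proof of Lemma 3.5* By (B1) and $\sum\rho(k)<\infty$, we have $\operatorname{Var}(\sum b_le_l)\asymp\|b\|_2^2$. By approximation we may assume that $b$ is finitely supported. Normalize it so that $S=\sum X_l$, with $X_l=b_le_l$, has variance one. Then $\|b\|_2\asymp1$ and $\|b\|_r^r\asymp\Lambda:=\Lambda(b)$.

For an integer $q\ge1$, put
$$S_{i,k}=\sum_{|l-i|>k}X_l,\qquad Z_i=S-S_{i,q},\qquad u(q)=\sum_{k>q}\rho(k).$$
We first show that
$$\Big|\sum_i\mathbb EX_iZ_i-1\Big|\le Cu(q),\qquad \Big|\sum_i\mathbb EX_ie^{\mathrm ivS_{i,q}}\Big|\le C|v|u(q). \tag{3.9}$$
The first bound follows from the definition of $\rho$. For the second, write
$$e^{\mathrm ivS_{i,q}}-1=\sum_{k>q}\big(e^{\mathrm ivS_{i,k-1}}-e^{\mathrm ivS_{i,k}}\big).$$
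The $k$th term is a sum of two products $UU'$, where $U$ depends on $(e_l)_{l\le i-k}$ and $U'$ on $(e_l)_{l\ge i+k}$. In one product, $|U|\le|vX_{i-k}|$ and $|U'|\le1$. For this product,
$$|\mathbb EUX_iU'|\le|\operatorname{Cov}(U,X_iU')|+|\mathbb EU|\,|\mathbb EX_iU'|\le C\rho(k)|v|\,|b_ib_{i-k}|.$$
The other product is symmetric. Summing over $i$ and $k$ proves (3.9).

For any fixed integer $K\ge1$, let $\beta_i=\sum_{|l-i|\le(2K+1)q}|b_l|$. The inequalities of Young and Hölder give
$$\sum_i|b_i|\beta_i\le Cq,\qquad \sum_i|b_i|\beta_i^{r-1}\le Cq^{r-1}\Lambda. \tag{3.10}$$

*Proof of (i).* Let $\Psi(v)=\mathbb Ee^{\mathrm ivS}$ and $\xi_i=\mathrm iX_i(1-e^{-\mathrm ivZ_i})$. By (3.9), (3.10) and Taylor's formula,
$$\Psi'(v)=\mathbb E\Big(e^{\mathrm ivS}\sum_i\xi_i\Big)+O(|v|u(q)),\qquad \sum_i\mathbb E\xi_i=-v+O\big(|v|u(q)+|v|^{r-1}q^2\Lambda\big).$$
Each $\xi_i$ depends on $2q+1$ consecutive innovations. Hence
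$$\operatorname{Var}\sum_i\xi_i\le Cq\sum_i\mathbb E|\xi_i|^2\le Cq\sum_i\mathbb EX_i^2|vZ_i|^{r-2}\le C|v|^{r-2}q^{3}\Lambda\cdot q^{r-4}\le C|v|^{r-2}q^2\Lambda,$$
where we used $\sum_ib_i^2\beta_i^{r-2}\le\|b\|_r^2\|\beta\|_r^{r-2}\le Cq^{r-2}\Lambda$.

Take $q=\lfloor\Lambda^{-1/4}\rfloor$. Since $u(q)\le C/q$, we obtain $|\Psi'(v)+v\Psi(v)|\le C\Lambda^{1/4}(1+v^2)$. Integration gives $|\Psi(v)-e^{-v^2/2}|\le C\Lambda^{1/4}|v|$. Esseen's smoothing inequality, with cutoff $\Lambda^{-1/8}$, proves (i).

*Proof of (ii).* Let $\Delta^*(x)$ be the supremum of $\Delta(b)$ over finitely supported $b$ with $\Lambda(b)\le x$. Suppose that $\Lambda\le x$, with $x$ small, and set
$$q=\lfloor x^{-\tau/3}\rfloor,\qquad \kappa=q^{-\lambda(1-2/r)},\qquad K=\lceil\lambda\rceil .$$
If $\xi$ depends on $(e_l)_{|l-i|\le k}$, split $S_{i,k+q}$ into its past and future parts and apply Lemma A.2 three times. This gives
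$$\big|\mathbb E\xi e^{\mathrm ivS_{i,k+q}}-\mathbb E\xi\;\mathbb Ee^{\mathrm ivS_{i,k+q}}\big|\le C\kappa\|\xi\|_{L^{r/2}}. \tag{3.11}$$

*Step 1: the Stein identity.* Let $\epsilon\in(0,1)$, let $\mathcal N$ be a standard normal variable independent of $S$, and let $n_\epsilon$ be the density of $\epsilon\mathcal N$. Let $f=f_y$ be as in Lemma A.3, and put $F=f*n_\epsilon$. Gaussian integration by parts gives
$$\mathbb P(S+\epsilon\mathcal N\le y)-\Phi(y)=(1-\epsilon^2)\mathbb EF'(S)-\mathbb ESF(S). \tag{3.12}$$
By Lemma A.3, $|F'|\le1$ and $\int|\widehat{F'}|\le C/\epsilon$. Also $|F''|\le h:=|df'|*n_\epsilon$, and $\int|\hat h|\le C/\epsilon$.

Fourier inversion, (3.9) and (3.11) give
$$\sum_i\mathbb EX_iF(S-Z_i)=O(u(q)/\epsilon),\qquad \sum_i\big|\operatorname{Cov}\big(X_iZ_i,F'(S_{i,2q})\big)\big|=O(q\kappa/\epsilon).$$
Define
$$T_i=\sum_{|l-i|\le2q}|X_l|,\qquad O_i=\sup_{|s|\le T_i}|F'(S+s)-F'(S)|,\qquad G_i=|X_iZ_i|+\mathbb E|X_iZ_i| .$$
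Write $F(S)-F(S-Z_i)=Z_i\int_0^1F'(S-\theta Z_i)\,d\theta$. Replace the integral by $F'(S_{i,2q})$, factor the expectation, and replace $\mathbb EF'(S_{i,2q})$ by $\mathbb EF'(S)$. Using the first bound in (3.9), we obtain
$$|\mathbb EF'(S)-\mathbb ESF(S)|\le C\,\frac{u(q)+q\kappa}{\epsilon}+2\sum_i\mathbb EG_iO_i. \tag{3.13}$$

*Step 2: a small separating layer.* Fix $i$ with $b_i\ne0$. For $1\le k\le K$, decompose $S=S_k^{\rm in}+J_k+S_k^{\rm out}$, where
$$S_k^{\rm in}=\sum_{|l-i|\le2kq}X_l,\qquad S_k^{\rm out}=S_{i,(2k+1)q}.$$
Each layer $J_k$ consists of a left and a right half. By Chebyshev's inequality, each half exceeds $q\beta_i/2$ in modulus with probability at most $Cq^{-2}$. The $2K$ halves are separated by gaps of at least $q$. Summing over the choices of one half from each layer, we get
$$\mathbb P\big(|J_k|>q\beta_i\text{ for all }k\big)\le2^K\{(Cq^{-2})^K+K\rho(q)\}\le Cq^{-\lambda}.$$
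By Hölder's inequality, this event contributes at most $C\kappa\|G_i\|_{L^{r/2}}$ to $\mathbb EG_iO_i$.

Put $U_i=T_i+q\beta_i$. On $\{U_i>1\}$ we use $O_i\le2U_i^{r-2}$. On $\{U_i\le1,\ |J_k|\le q\beta_i\}$ we use
$$O_i\le\int_{|s|\le U_i}h(S_k^{\rm in}+S_k^{\rm out}+s)\,ds ,$$
and then discard the condition on $J_k$. Insert the Fourier inversion formula for $h$, and apply (3.11) to
$$\xi=G_i\,1_{\{U_i\le1\}}\int_{|s|\le U_i}e^{\mathrm iv(S_k^{\rm in}+s)}ds,\qquad|\xi|\le2G_i .$$
The contribution of this event is then at most
$$2\,\mathbb E(G_iU_i^{r-2})\sup_w\mathbb Eh(w+S_k^{\rm out})+C\kappa\|G_i\|_{L^{r/2}}/\epsilon .$$

The weights $b'$ of $S_k^{\rm out}$ are obtained by deleting $O(q)$ coordinates of $b$. The deleted fraction of $\|b\|_2^2$ is $O(qx^{2/r})$, which tends to zero with $x$. For small $x$, therefore, $\Lambda(b')\le2x$ and $\operatorname{Var}S_k^{\rm out}\ge c$. The total variation of $h$ is $O(1/\epsilon)$, and $\int h\le3$. Comparison with a normal variable of the same variance gives
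$$\sup_w\mathbb Eh(w+S_k^{\rm out})\le C\{1+\Delta^*(2x)/\epsilon\}.$$
By (3.10) and Hölder's inequality,
$$\sum_i\|G_i\|_{L^{r/2}}\le Cq,\qquad \sum_i\mathbb EG_iU_i^{r-2}\le Cq^{r-2}\sum_i|b_i|\beta_i^{r-1}\le Cq^3x\le Cx^{1-\tau}.$$

*Step 3: the recursion.* The assumption $\lambda\ge\lambda_0$ gives $u(q)+q\kappa\le Cx^2$. Combining (3.12), (3.13), Step 2 and Lemma A.4, we get
$$\Delta^*(x)\le C_1\big\{\epsilon+x^2/\epsilon+x^{1-\tau}\big(1+\Delta^*(2x)/\epsilon\big)\big\}.$$
Choose $\epsilon=4C_1x^{1-\tau}$. For all small $x$,
$$\Delta^*(x)\le C_2x^{1-\tau}+\tfrac14\Delta^*(2x).$$
Since $\Delta^*\le1$, iteration proves (ii). □

The last lemma is a reverse inequality in the spirit of Hall and Barbour [19].

**Lemma 3.6** *Let $\|b\|_2=1$.*

*(i) For independent symmetric signs, $\Delta(b)\ge c\sum b_l^4\ge c\,(\sum|b_l|^3)^2$.*

*(ii) There is a symmetric law with variance one and a finite $r$th moment such that i.i.d. innovations with this law satisfy $\Delta(b)\ge c_\tau\Lambda(b)^{1+\tau}$ for every $\tau>0$.*

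*Proof of Lemma 3.6* The function $y\mapsto\int_{-1}^1(1-|v|)e^{\mathrm ivy}dv$ has finite total variation. Hence the characteristic function $\Psi$ of $\sum b_le_l$ satisfies
$$C\Delta(b)\ge\Big|\int_{-1}^1(1-|v|)\big(\Psi(v)-e^{-v^2/2}\big)dv\Big|. \tag{3.14}$$

(i) For $|v|\le1$ we have $0<\cos v\le e^{-v^2/2-v^4/12}$. Therefore $e^{-v^2/2}-\Psi(v)\ge cv^4\sum b_l^4$. Apply (3.14) and the Cauchy-Schwarz inequality.

(ii) Take the compound Poisson law with Lévy measure
$$\Pi(dy)=c|y|^{-1-r}(\log|y|)^{-2}1_{\{|y|\ge2\}}dy,$$
normalized so that $\int y^2\,\Pi(dy)=1$. Its $r$th moment is finite. Its characteristic function is $\exp(-v^2/2+\zeta(v))$, where
$$\zeta(v)=\int\big(\cos vy-1+v^2y^2/2\big)\Pi(dy).$$
The integrand is nonnegative, and it is at least $6$ when $|vy|\ge4$. Thus, for every $\theta>0$ and $|v|\le1$, we have $\zeta(v)\ge c_\theta|v|^{r+\theta}$. It follows that
$$\Psi(v)-e^{-v^2/2}\ge e^{-v^2/2}\sum_l\zeta(b_lv)\ge c_\theta'|v|^{r+\theta}\sum_l|b_l|^{r+\theta}.$$
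Jensen's inequality with weights $b_l^2$ gives $\sum|b_l|^{r+\theta}\ge\Lambda(b)^{1+\theta/(r-2)}$. Take $\theta=\tau(r-2)$ and apply (3.14). □

## 4 Proofs of the main results

*Proof of Theorem 2.1* Lemma 3.4(ii), with $p=2$ and $p=r$, gives
$$\Lambda_n=N^{-\gamma(d)+o(1)}. \tag{4.1}$$
Since $0<\gamma_\phi\le\gamma(d)\le1/2$, Lemma 3.5(ii) proves (i). For independent innovations, (i) holds for every $\tau$. The matching lower bound in (ii) follows from (4.1) and Lemma 3.6(ii). □

*Proof of Corollary 2.1* Here $M=2$ and $L(z)=\alpha+\beta z$, with $\alpha=(1+\sqrt3)/2$ and $\beta=(1-\sqrt3)/2$. By uniqueness of binary expansions, $\|R_k\|_p^p=(|\alpha|^p+|\beta|^p)^k$. Hence $\varrho_2^2=2$ and $\varrho_3^3=3\sqrt3/2$. It follows that $s_2=1$ and
$$\gamma(1)=\gamma_\phi=\log_2\frac{4\sqrt2}{3\sqrt3}=\frac12\log_2\frac{32}{27}. \qquad\square$$

*Proof of Theorem 2.2* We approximate the mask of a spline wavelet, for which the product $R_j$ telescopes. Put $M=k+2$ and $c(\omega)=\cos^{2M}(\omega/2)$. Separating even and odd indices in (3.6) gives
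$$c(\omega)\Gamma(\omega)+c(\omega+\pi)\Gamma(\omega+\pi)=\Gamma(2\omega).$$
Let $\Theta_0$ be the trigonometric polynomial of Lemma A.5, and let $\Sigma$ be a symmetric partial sum of the Fourier series of $1/\Gamma$. Define
$$\Theta(\omega)=\Gamma(\omega)\Sigma(2\omega)+\big(1-\Gamma(2\omega)\Sigma(2\omega)\big)\Theta_0(\omega).$$
This is a real even trigonometric polynomial, and it satisfies (A.1). In particular, $\Theta(0)=1$. As the degree of $\Sigma$ grows,
$$\Theta(\omega)\Gamma(2\omega)/\Gamma(\omega)\to1\quad\text{in }\|\cdot\|_1. \tag{4.2}$$
Thus $\Theta>0$ once this degree is large.

By the Fejér-Riesz theorem, there are real polynomials $L$ and $U$, without zeros in the closed unit disk, such that $|L|^2=\Theta$, $|U|^2=\Gamma$ and $L(1)=U(1)=1$. By Lemma A.5, the mask $((1+z)/2)^ML$ defines a compactly supported orthonormal scaling function $\phi$.

The function $G(z)=L(z)U(z^2)/U(z)$ is analytic and zero-free in the closed disk, and $G(0)>0$. Therefore $\log G$ is the positive-frequency part of $\log|G|^2$, plus half its constant term. By (4.2), $\|\log G\|_1\to0$. Given $\alpha\in(0,1/2)$, we can thus arrange that $\|G\|_1\le2^\alpha$ and $\|1/G\|_1\le2^\alpha$. Since
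$$R_j(z)=\frac{U(z)}{U(z^{2^j})}\prod_{\nu<j}G(z^{2^\nu}),$$
both $\|R_j\|_1$ and $\|1/R_j\|_1$ are at most $C2^{\alpha j}$.

The bound on $\|R_j\|_1$ and the product formula for $\hat\phi$ give $|\hat\phi(\omega)|\le C(1+|\omega|)^{-M+\alpha}$. Hence $\phi\in C^k$, and (B2) holds. Moreover, $1\le\|1/R_j\|_1\|R_j\|_p$, so
$$2^{-\alpha}\le\varrho_p\le2^\alpha .$$
With $r=3$, this gives $\gamma_\phi\le6\alpha$ and $s_2\le M$.

Take $d=M$. Lemma 3.6(i) and (4.1) yield
$$\Delta_n\ge c\Lambda_n^2\ge N^{-12\alpha+o(1)}.$$
Choosing $\alpha<\delta/12$ completes the proof. □

*Proof of Theorem 2.3* Since $W$ is a nonzero trigonometric polynomial, $B\ne0$, and so $\sigma_n>0$. Part (i) follows from Lemmas 3.2 and 3.5(i).

For (ii), put $\eta=1/2-1/r$, and let $0\le k\le j$. The Hausdorff-Young and Hölder inequalities give
$$\|\chi_kB\|_r\le\|\chi_kB\|_{L^{r/(r-1)}}\le2^{-k\eta}\|B\|_2 .$$
Lemma 3.4(i) with $d=0$, together with $s_r\ge0$, gives
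$$\|(1-\chi_k)B\|_r\le\|A\|_1\sum_{i\le k}\|\psi_iW\|_r\le N^{-1+1/r+o(1)}2^{-(j-k)s_r}.$$
By Lemma 3.3, $\|B\|_2\ge N^{-1/2-s_2+o(1)}$. Therefore
$$\Lambda_n^{1/r}\le2^{-k\eta}+N^{-\gamma_\phi/r+o(1)}2^{ks_r}.$$
Choose $k=\lfloor j\gamma_\phi/(r\eta+rs_r)\rfloor$, which is at most $j$ because $\gamma_\phi\le r\eta$. Then $\Lambda_n\le N^{-\gamma_*+o(1)}$, and Lemma 3.5 gives both assertions. □

*Proof of Theorem 2.4* Write $W_n$ for the weight function $\sum w_iz^i$. By Lemma 3.2 with $A=1$, the sequence $W_n$ is spread. Splitting the integral below at $|W_n|=y/K$, we get
$$\pi_n:=\sup_{y>0}\,y^{-2}\int_{\{|W_n|\le y\}}|W_n|^2d\mu\to0 .$$
For large $n$, $|W_n|^2$ is a nonconstant trigonometric polynomial, so its distribution under $\mu$ is continuous.

We choose $\epsilon_k$, $n_k$ and $y_k$ inductively, with $\sum\epsilon_k<\min(\eta,1)$. Given $\epsilon_k>0$, take $n_k>n_{k-1}$ so large that
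$$\pi_{n_k}\le(\epsilon_k/4)^2,\qquad \delta_{n_k}\le\epsilon_k^3 .$$
Choose $y_k>0$ so that $\Omega_k=\{|W_{n_k}|>y_k\}$ has measure $\epsilon_k$. Require the later $\epsilon_i$ to be so small that
$$\big(1+\sup|W_{n_k}|/y_k\big)^2\sum_{i>k}\epsilon_i\le(\epsilon_k/4)^2 .$$

Set $A=y_k/W_{n_k}$ on $\Omega_k\setminus\bigcup_{i>k}\Omega_i$ for each $k$, and set $A=1$ elsewhere. Then $0<|A|\le1$. Also $A(\bar z)=\overline{A(z)}$, so the filter is real and square-summable.

The function $AW_{n_k}/y_k-1_{\Omega_k}$ vanishes on $\Omega_k\setminus\bigcup_{i>k}\Omega_i$. By our choices, its $L^2$ norm is at most $\epsilon_k/4$ on $\bigcup_{i>k}\Omega_i$, and at most $\epsilon_k/4$ on the rest of the circle. For $n=n_k$, it follows that
$$b_0\ge y_k\epsilon_k/2,\qquad\|b\|_2\le2y_k\sqrt{\epsilon_k}.$$
Lemma 3.6(i) gives $\Delta_{n_k}\ge c(b_0/\|b\|_2)^4\ge c'\epsilon_k^2$. This exceeds $\delta_{n_k}$ for all large $k$. □

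## Appendix

**Lemma A.1** (Kac [20]) *Let $f$ be a smooth, real, $2\pi$-periodic function with mean zero, and put $S_k(\omega)=\sum_{\nu<k}f(2^\nu\omega)$. If $k^{-1}\|S_k\|_{L^2}^2\to\sigma^2>0$, then $S_k/\sqrt k$ converges in distribution under $\mu$ to $N(0,\sigma^2)$.*

**Lemma A.2** (Davydov [21]) *Let $X\in L^p$, $p>1$, and $Y\in L^\infty$ be measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$. Then*
$$|\operatorname{Cov}(X,Y)|\le C\alpha^{1-1/p}\|X\|_{L^p}\|Y\|_{L^\infty}.$$
*Moreover, $\alpha$ is at most the maximal correlation of the two $\sigma$-fields.*

**Lemma A.3** (see [22, Lemma 2.3]) *The bounded solution $f=f_y$ of $f'(w)-wf(w)=1_{\{w\le y\}}-\Phi(y)$ satisfies $0<f\le1$ and $|f'|\le1$. The function $wf(w)$ increases from $\Phi(y)-1$ to $\Phi(y)$. Consequently $f'$ has total variation at most $3$ and changes sign once, and $\int|f'|\le2$.*

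**Lemma A.4** (smoothing; see [23, Section 11]) *If $\mathcal N$ is standard normal and independent of $S$, and $0<\epsilon<1$, then*
$$\sup_y|\mathbb P(S\le y)-\Phi(y)|\le2\sup_y|\mathbb P(S+\epsilon\mathcal N\le y)-\Phi(y)|+C\epsilon .$$

**Lemma A.5** (see [14, Chapter 6]) *For every $M\ge1$, there is a real even trigonometric polynomial $\Theta=\Theta_0$ satisfying*
$$\cos^{2M}(\omega/2)\,\Theta(\omega)+\sin^{2M}(\omega/2)\,\Theta(\omega+\pi)=1. \tag{A.1}$$
*If $\Theta>0$ is any solution of (A.1) and $L$ is a real polynomial with $|L(e^{\mathrm i\omega})|^2=\Theta(\omega)$ and $L(1)=1$, then $H=((1+z)/2)^ML$ is the mask of a compactly supported orthonormal scaling function $\phi$, and $\hat\phi(\omega)=\prod_{\nu\ge1}H(e^{-\mathrm i\omega/2^\nu})$.*
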